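# One-Sided Coverage for Quantile-Optimal Policy Learning under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a quantile-optimal policy can be learned at the rate $n^{-1/2}$ from confounded offline data with an instrument and a continuous action. For mean rewards it suffices that the data cover the optimal policy. For quantiles, the existing guarantee also assumes local curvature of the moment operator. We show that coverage is not sufficient and curvature is not necessary. The deciding condition, which we call *one-sided coverage*, is that a weighted density of the reward slopes downward at the target quantile.

In identified Hölder models with a smooth first stage, a nonpositive slope is necessary and a uniformly negative slope is sufficient. In the latter case the exact asymptotic regret is given by a convex program, whose value can exceed the semiparametric efficiency bound. For guarantees over general hypothesis classes, an integrated form of the condition is both necessary and sufficient. In a Gaussian design with smoothness $p$, the optimal regret is $(\log n)^{-p}$ below the median, $(\log n)^{-3p/2}$ at the median, and $n^{-1/2}$ above it. For lower quantiles of the marginal reward distribution, we prove a logarithmic lower bound for every policy at every smooth rank-invariant model with Gaussian first-stage noise.

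## 1 Introduction

Pessimism lets an offline learner compete with any policy that the data cover, however poorly other policies are covered (Jin et al., 2021; Xie et al., 2021). For mean rewards this remains true under unmeasured confounding when an instrumental variable (IV) is available (S. Chen et al., 2023). The value of a covered policy is then a linear moment of the data, so it does not matter that recovering the structural function is ill-posed.

Z. Chen, S. Chen, Qi, X. Chen and Yang (2025), henceforth CCQCY, extend this approach to quantiles. They obtain $\widetilde O(n^{-1/2})$ regret and conclude that the nonlinear objective costs no efficiency. Besides coverage, they assume *local curvature*: near the truth, the moment operator dominates its own linearization.

Three questions remain. (i) Is coverage alone enough, as it is for means? (ii) If not, what is the right condition, and what happens when it fails? (iii) Their objective averages conditional quantiles. Can one do as well for the quantile of the policy's reward distribution, which motivates the problem?

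**Our contributions.** We answer these questions for continuous actions.

First, we identify the condition. Coverage supplies a weight $b$ on the instruments, and one-sided coverage asks that the $b$-weighted reward density be nonincreasing at the structural quantile. Under this condition, pessimism has root-$n$ regret with no curvature assumption and no bound on ill-posedness (Theorem 4.3). Its infinitesimal form is necessary, model by model, and determines the exact asymptotic regret (Theorem 4.5). For general hypothesis classes we obtain a dual formula for the regret at every sample size, and an exact criterion for the root-$n$ rate (Theorem 4.6).

Second, we find the sharp rates in a confounded Gaussian design (Theorem 4.7). The uniform policy is covered at every level $\alpha$, and the optimal regret against it is as follows.

| $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|
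| $(\log n)^{-p}$ | $(\log n)^{-3p/2}$ | $n^{-1/2}$ |

In the last case, learning succeeds at the parametric rate although the policy's value cannot be estimated uniformly at any polynomial rate.

Third, for the marginal quantile with $\alpha<1/2$, no policy is favorable. A logarithmic lower bound holds at every smooth rank-invariant model with Gaussian first-stage noise (Theorem 4.8).

### 1.1 Related Literature

**Offline decision making.** CCQCY is the closest work. We use its model, its objective, its change of measure condition and its max–min policy. Lin and Syrgkanis (2026) study safe policy improvement under a mean IV restriction, where the set of solutions is convex. Wang et al. (2018) optimize marginal quantiles without confounding.

**Causal inference.** Quantile IV is due to Chernozhukov and Hansen (2005). The change of measure condition is the range condition for a finite efficiency bound (Severini and Tripathi, 2012; Ai and Chen, 2012; Chen, Pouzo and Powell, 2019). Root-$n$ results for nonparametric quantile IV control the nonlinear remainder through fast convergence in a strong norm or through a curvature condition (Chen and Pouzo, 2015; Kankanala, 2025; see also X. Chen et al., 2014). We use its sign instead.

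Bennett et al. (2023) and Feng et al. (2026) obtain root-$n$ inference from restrictions that are linear in the unknown function. Ai et al. (2026) give minimax tests for quantile IV, with separation measured by the conditional moment rather than by a policy value. Breunig and Chen (2021) find logarithmic rates for quadratic functionals in mean IV. Ritov and Bickel (1990) showed that a finite information bound need not be attainable.

**Techniques.** Convexification by rapid oscillation comes from the calculus of variations (Young, 1969). Our two forms of one-sided coverage parallel the Legendre and Weierstrass conditions there. The use of a modulus of continuity and of power directed at one model follows Donoho and Liu (1991) and Armstrong and Kolesár (2018). Our solution set is of Dantzig type (Candès and Tao, 2007), and the Bernoulli pivot in §B.2 is from Chernozhukov, Hansen and Jansson (2009).

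### 1.2 Notation

We write $\mathbb E_n$ for the sample mean and $\|\cdot\|_2$ for the $L^2(P)$ norm. The standard normal density, distribution function and $u$-quantile are $\phi$, $\Phi$ and $z_u$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\operatorname{cs}(t)$ be the cosine of period one. The Hölder norm $\|\cdot\|_{C^p}$ bounds all derivatives of order at most $k=\lceil p\rceil-1$ and the $(p-k)$-Hölder seminorms of those of order $k$. Constants $C,c_1>0$ may change from line to line and never depend on $n$.

### 1.3 Roadmap

Section 2 sets up the decision problem. Section 3 introduces one-sided coverage and the algorithm. Section 4 states the results, and Section 5 discusses their limits. The assumptions are discussed in §A, and the proofs are in §B and §C.

## 2 Offline Decision Making

### 2.1 The quantile objective

We observe $n$ independent copies of $(Y,A,X,Z)\sim P$: a reward, a scalar action, a context and an instrument. Put $S=(A,X)$ and $V=(X,Z)$. For a fixed $\alpha\in(0,1)$, define
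$$W(h)=\mathbf 1\{Y\le h(S)\}-\alpha,\qquad \mathcal Th=\mathbb E[W(h)\mid V].$$
A *model* is a pair $(P,h^*)$ with $\mathcal Th^*=0$. Equivalently, $Y=h^*(S)+\epsilon$ with $P(\epsilon\le0\mid V)=\alpha$.

A policy $\pi$ and the known context distribution at deployment induce a law $\nu_\pi$ for $S$. The objective is $v(h^*,\pi)$, assumed finite, where
$$v(h,\pi)=\int h\,d\nu_\pi .$$
We write $v(h)$ when $\pi$ is fixed. The learner knows a class $\mathcal H$ containing $h^*$. The numbered assumptions below concern only the model at which regret is evaluated.

**Assumption 2.1 (Densities).** Given $V$, the action has a density $f_A(a\mid V)$. Given $(S,V)$, the reward has a density $f(y\mid S,V)$. Both $f$ and $\partial_yf$ are bounded by $L$, and $\partial_yf$ is uniformly continuous in $y$, uniformly in $(S,V)$.

### 2.2 Regret against a single policy

To state lower bounds, we use the simplest decision: adopt $\pi$, or keep a status quo of known value $c$. A rule $\mathsf r_n(c)\in[0,1]$ gives the probability of adopting $\pi$ given the data. Fix $\xi\in(0,1/2)$. The rule is *safe* if $\mathbb E_{P'}\mathsf r_n(c)\le\xi$ for all $c$ and all models $(P',h')$ with $h'\in\mathcal H$ and $v(h')<c$. The optimal regret against $\pi$ at $(P,h^*)$ is
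$$R_n(\mathcal H)=\inf_{\mathsf r_n\text{ safe}}\ \sup_c\ \big(v(h^*)-c\big)_+\big(1-\mathbb E_P\mathsf r_n(c)\big).$$

Safety is not an extra demand on methods with single-policy guarantees. Suppose a rule has expected regret at most $e_n$ whenever the status quo is optimal. Running it at $c+e_n/\xi$ makes it safe. Its regret at $(P,h^*)$, maximized over $c$, is therefore at least $R_n(\mathcal H)-e_n/\xi$.

### 2.3 A motivating example

Suppose $Y=q(A,U)$, with $q$ increasing in $U$ and $U$ uniform and independent of $Z$. Then $h^*=q(\cdot,\alpha)$. Let $h$ alternate rapidly between $q(\cdot,\alpha-\delta)$ and $q(\cdot,\alpha+\delta)$ as the dose varies. A noisy first stage cannot separate neighboring doses, so the two rank errors cancel and $\mathcal Th\approx0$.

The errors in value do not cancel. They leave approximately $\frac{\delta^2}{2}\int\partial_u^2q(\cdot,\alpha)\,d\nu_\pi$. Where $q$ is convex in $u$, this undetectable alternative is better than the truth, and a pessimist ignores it. Where $q$ is concave, the alternative is worse, and every safe rule must allow for it.

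## 3 Pessimistic Policy Learning with One-Sided Coverage

### 3.1 One-sided change of measure

For $b\in L^2(P_V)$, define the weighted reward density
$$g_b(S,y)=\mathbb E\big[b(V)\,f(h^*(S)+y\mid S,V)\mid S\big].$$
If $\Delta=h-h^*$ is bounded, Fubini's theorem gives $\mathbb E[b\,\mathcal Th]=\mathbb E\int_0^{\Delta(S)}g_b(S,y)\,dy$. Hence, whenever $d\nu_\pi=w\,dP_S$,
$$v(h^*)-v(h)=-\mathbb E[b\,\mathcal Th]+\mathbb E\int_0^{\Delta(S)}\{g_b(S,y)-w(S)\}\,dy.\tag{1}$$

**Definition 3.1 (One-Sided Coverage).** We call $b\in L^2(P_V)$ a *change of measure function* for $\pi$ if $d\nu_\pi=g_b(\cdot,0)\,dP_S$. Such a function is

- *one-sided* if, for some $r>0$, $g_b(S,\cdot)$ is almost surely nonincreasing on $[-r,r]$;
- *weakly one-sided* if $\partial_yg_b(S,0)\le0$ almost surely.

Existence of a change of measure function is the coverage assumption of CCQCY. If $b$ is one-sided, the last term of (1) is nonpositive for either sign of $\Delta$. Thus
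$$v(h^*)-v(h)\le-\mathbb E[b\,\mathcal Th]\qquad\text{whenever }\|h-h^*\|_\infty\le r.\tag{2}$$

### 3.2 The solution set algorithm

Fix functions $\theta_1,\theta_2,\dots$ of $V$, bounded by one, whose span is dense in $L^2(P_V)$. Let $\|b\|_*$ be the infimum of $\sum_j|\beta_j|\sqrt{\log(ej)}$ over all representations $b=\sum_j\beta_j\theta_j$.

> **Algorithm 1.** The inputs are $\mathcal H$, a policy class $\Pi$ and an error probability $\tau\in[1/n,1/2]$.
>
> (i) Form $\mathcal S_\tau=\{h\in\mathcal H:\ |\mathbb E_n[\theta_jW(h)]|\le3\sqrt{\log(j/\tau)/n}\text{ for all }j\}$. If this set is empty, use $\mathcal H$.
>
> (ii) Return $\widehat\pi\in\Pi$ maximizing $\inf_{h\in\mathcal S_\tau}v(h,\pi)$ to within $1/n$.

On the event $h^*\in\mathcal S_\tau$, we have $v(h^*,\widehat\pi)\ge\inf_{\mathcal S_\tau}v(h,\widehat\pi)$. So for every $\pi\in\Pi$,
$$v(h^*,\pi)-v(h^*,\widehat\pi)\le\sup_{h\in\mathcal S_\tau}\{v(h^*,\pi)-v(h,\pi)\}+1/n.\tag{3}$$
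Against a status quo, the algorithm adopts $\pi$ when $\inf_{\mathcal S_\tau}v(h,\pi)\ge c$.

## 4 Theoretical Results

### 4.1 Regret of the solution set algorithm

**Assumption 4.1 (Hölder Class and Identification).** $S$ takes values in $[0,1]^d$ or $\mathbb T^d$, and $\mathcal H=\{h:\|h\|_{C^p}\le1\}$ with $p>d$. Moreover $\|h^*\|_{C^p}<1$, and $h^*$ is the only solution of $\mathcal Th=0$ in $\mathcal H$.

**Lemma 4.2 (Solution Set).** In every model with $h^*\in\mathcal H$, we have $P(h^*\in\mathcal S_\tau)\ge1-\tau$. Under Assumptions 2.1 and 4.1, there is a deterministic sequence $\rho_n\to0$ with the following property. With probability at least $1-2\tau$, $h^*\in\mathcal S_\tau$ and every $h\in\mathcal S_\tau$ satisfies
$$|\mathbb E[\theta_j\mathcal Th]|\le C\sqrt{\log(j/\tau)/n}\ \text{ for all }j,\qquad\|h-h^*\|_\infty\le\rho_n.\tag{4}$$

**Theorem 4.3 (Regret without Curvature).** Let Assumptions 2.1 and 4.1 hold, and let $\pi\in\Pi$ have a one-sided change of measure function $b$. For all large $n$, with probability at least $1-2\tau$,
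$$v(h^*,\pi)-v(h^*,\widehat\pi)\le C\|b\|_*\sqrt{\log(1/\tau)/n}+1/n.$$

*Proof.* Both results are proved in §B.1.

The algorithm does not use $b$. The speed at which $\rho_n$ vanishes, and hence the degree of ill-posedness, affects only how large $n$ must be.

### 4.2 Necessity and the exact constant

**Assumption 4.4 (Smooth First Stage).** Almost surely, $1/L\le f_A(\cdot\mid V)\le L$. For some $p'>p$, the function $a\mapsto f_A(a\mid V)\,f(h^*(a,X)\mid A=a,V)$ has $C^{p'}$ norm at most $L$.

Let $\underline B$ and $\overline B$ be the infima of $\|b\|_2$ over weakly one-sided and one-sided change of measure functions, respectively, with $\inf\emptyset=\infty$. The first is the value of a convex program:
$$\underline B=\inf\big\{\|b\|_2:\ g_b(\cdot,0)\,dP_S=d\nu_\pi,\ \ \partial_yg_b(S,0)\le0\big\}.\tag{5}$$
Put $K=\sqrt{\alpha(1-\alpha)}\,\sup_{t>0}t\,\Phi(z_{1-\xi}-t)$.

**Theorem 4.5 (Exact Asymptotic Regret).** Under Assumptions 2.1, 4.1 and 4.4, for every policy $\pi$,
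$$K\underline B\ \le\ \liminf_n\sqrt n\,R_n(\mathcal H)\ \le\ \limsup_n\sqrt n\,R_n(\mathcal H)\ \le\ K\overline B .$$
If some bounded change of measure function satisfies $\partial_yg_b(S,0)\le-\kappa$ for a constant $\kappa>0$, then $\underline B=\overline B$ and
$$\sqrt n\,R_n(\mathcal H)\to K\underline B .$$

*Proof.* The proof is in §B.2.

If (5) is infeasible, no safe rule has root-$n$ regret, not even one designed for the model $(P,h^*)$. The classical efficiency calculation gives (5) without its inequality constraint. That constraint can bind while the rate remains $n^{-1/2}$, as an example in §A shows.

### 4.3 General hypothesis classes

We now drop smoothness and identification. Suppose $d\nu_\pi=w\,dP_S$. Fix any $r>0$, and let $\mathcal H_r$ consist of all measurable $h$ with $|h-h^*|\le r$. Define
$$G(b)=\mathbb E\max_{|t|\le r}\int_0^t\{g_b(S,y)-w(S)\}\,dy\ \ge0,\qquad\Gamma(\eta)=\inf_{b\in L^2(P_V)}\{\eta\|b\|_2+G(b)\}.$$
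The equation $G(b)=0$ is an integrated form of one-sided coverage. It holds if $b$ is one-sided with radius $r$. By expansion at $t=0$, it implies that $b$ is a weakly one-sided change of measure function.

**Theorem 4.6 (Dual Formula for the Regret).** Under Assumption 2.1:

(i) For every $\eta>0$,
$$\sup\{v(h^*)-v(h):\ h\in\mathcal H_r,\ \|\mathcal Th\|_2\le\eta\}=\Gamma(\eta).$$

(ii) For every $n$, with constants depending only on $\alpha$ and $\xi$,
$$\sup_{h\in\mathcal H_r}R_n(\{h^*,h\})\asymp\Gamma(n^{-1/2}).$$

(iii) $\lim_{\eta\downarrow0}\Gamma(\eta)/\eta=\inf\{\|b\|_2:G(b)=0\}$.

*Proof.* The proof is in §B.3.

Consider any solution set inside $\mathcal H_r$ that contains $h^*$ and on which $\|\mathcal Th\|_2\le\eta$. The sets of CCQCY have the last two properties, with $\eta$ their statistical error. By (3) and part (i), pessimism has regret at most $\Gamma(\eta)$, up to optimization error. This is at most $\eta\|b\|_2$ if $G(b)=0$. Thus one condition replaces identification, curvature and change of measure together.

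Parts (ii) and (iii) show that the condition cannot be weakened. Without it, no root-$n$ guarantee holds uniformly even over classes with two elements.

### 4.4 Sharp rates in a Gaussian design

Let there be no context, and let $Z$ have a smooth positive density $f_Z$ on $\mathbb T$. Let $\varepsilon,\varepsilon'$ be standard normal, independent of each other and of $Z$, and set
$$A=Z+\gamma\varepsilon+\sigma\varepsilon'\pmod 1,\qquad Y=h^*(A)+\varepsilon-z_\alpha .$$
Here $\sigma>0$, $|\gamma|\le1/4$, $p>1$ and $\|h^*\|_{C^p}<1$. Take $\mathcal H$ to be the unit ball of $C^p$ and $(\theta_j)$ the trigonometric system. Let the density $\pi(a)$ of the policy be a trigonometric polynomial, and put
$$\lambda(a)=z_\alpha\pi(a)+\gamma\pi'(a).$$

**Theorem 4.7 (Three Regimes).** For every $\alpha$, the model is identified and $\pi$ has a smooth change of measure function. Moreover:

(i) If $\min\lambda>0$, then $R_n(\mathcal H)\asymp n^{-1/2}$ and Theorem 4.3 applies. Nevertheless, for large $n$ there is a model $(P',h')$ with $h'\in\mathcal H$, $\mathrm{TV}(P^n,P'^n)\le1/4$ and $v(h')\ge v(h^*)+c_1(\log n)^{-p}$.

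(ii) If $\min\lambda<0$, then $R_n(\mathcal H)\asymp(\log n)^{-p}$.

(iii) If $\pi$ is uniform and $\alpha=1/2$, then $R_n(\mathcal H)\asymp(\log n)^{-3p/2}$.

Algorithm 1 with $\tau=1/n$ attains the rates in (ii) and (iii).

*Proof.* The proof is in §B.4.

For the uniform policy, $\lambda=z_\alpha$, which gives the table in Section 1. Local curvature and coverage together would imply $|v(h)-v(h^*)|\le C\|\mathcal Th\|_2$ near $h^*$. The proof exhibits violations of this inequality in all three regimes. So (i) shows that curvature is not necessary, and (ii) shows that coverage is not sufficient.

### 4.5 Rank invariance and the marginal quantile

A model is *rank invariant* if the potential outcomes are $Y(a)=q(a,X,U)$, where $U$ is uniform and independent of $V$, and each $q(s,\cdot)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. The moment restriction then holds at all quantile levels at once.

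Write $F(\cdot\mid s)=q(s,\cdot)^{-1}$. The reward of $\pi$ has distribution function $\int F(y\mid s)\,d\nu_\pi(s)$. Let $Q_\alpha(\pi)$ be its $\alpha$-quantile.

**Theorem 4.8 (Lower Bound at Every Smooth Model).** Consider a rank-invariant model with $S$ in $\mathbb R^d$ or $\mathbb T^d$. Suppose that:

- $\partial_uq\ge1/L$, and $\partial_uq$ and each of its derivatives in $(s,u)$ are bounded when $u$ ranges over a compact subset of $(0,1)$;
- $A=A_0+\sigma\varepsilon'$, where $\sigma>0$ and $\varepsilon'$ is standard normal and independent of $(A_0,U,V)$.

Fix any policy $\pi$ and any $p,\rho>0$. Let the objective be one of the following:

(i) $v(q(\cdot,\alpha),\pi)$, where $u\mapsto v(q(\cdot,u),\pi)$ has a negative second derivative at $\alpha$;

(ii) $Q_\alpha(\pi)$, where $\alpha<1/2$.

Then for all large $n$ there is a rank-invariant model $(P',q')$ with
$$\sup_u\|q'(\cdot,u)-q(\cdot,u)\|_{C^p}\le\rho,\qquad\mathrm{TV}(P^n,P'^n)\le1/n,$$
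in which the objective is smaller by at least $c_1(\log n)^{-p}$.

*Proof.* The proof is in §B.5.

With a status quo midway between the two values, every rule, safe or not, has regret of order at least $(\log n)^{-p}$ in one of the two models. For $\alpha<1/2$, both parts apply at the nondegenerate linear IV model with jointly normal errors. Part (ii) places no condition on the shape of the reward distribution or on the policy, so no coverage assumption on $\pi$ at the true model can remove the bound.

## 5 Discussion

With continuous actions, the cost of a quantile objective depends on a sign that linearization does not see. For bell-shaped rewards, the unfavorable side is the lower tail, which is the side relevant to risk aversion. Polynomial regret there requires more than finite smoothness, for example a parametric structural function.

Our results have four limits. Theorem 4.5 does not settle boundary cases with $\underline B<\overline B$, and Theorem 4.7(iii) shows that these can be slow. The rule attaining the exact constant is tuned to $b$, while Algorithm 1 adapts only to the rate. We do not claim that the exponent in Theorem 4.8 is sharp. Finally, we do not address computation, finite action sets or negative controls.

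## A Discussion of the Assumptions

**Definition 3.1.** A nonnegative change of measure function is one-sided if the conditional reward densities decrease within a fixed distance of $h^*$. With continuous actions, a change of measure function can exist only for a randomized policy. This is equally true in CCQCY.

**Assumption 4.4.** The function in this assumption is the joint density of $(A,\epsilon)$ given $V$, evaluated at $\epsilon=0$. Its smoothness is a property of the first stage and the error, and does not require extra smoothness of $h^*$.

**A binding sign constraint.** Let $Z=(Z_1,Z_2)$ be uniform on $\mathbb T\times\{1,2\}$, let $A=Z_1+\sigma\varepsilon'\pmod1$, and let $\pi$ be uniform. Given $Z_2=i$, let $\epsilon$ be independent of $(Z_1,\varepsilon')$, with $\alpha$-quantile zero and a positive density $f_i$ with bounded derivatives. Suppose $f_i(0)=1$, $f_1'(0)=-1$ and $f_2'(0)=2$.

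By Jensen's inequality it suffices to consider functions $b=(b_1,b_2)$ of $Z_2$. The constraints in (5) are $b_1+b_2=2$ and $-b_1+2b_2\le0$, and $(2,0)$ is strictly feasible. The classical solution is $(1,1)$, with squared norm $1$. The solution of (5) is $(4/3,2/3)$, with squared norm $10/9$.

## B Proofs of the Main Results

We use the following case of Sion's (1958) theorem. Let $\mathcal K$ be a bounded closed convex subset of a Hilbert space and $\mathcal K'$ a convex subset of another. If a function is continuous and affine on $\mathcal K$, and continuous and convex on $\mathcal K'$, then $\max_{\mathcal K}\inf_{\mathcal K'}=\inf_{\mathcal K'}\max_{\mathcal K}$.

### B.1 Proofs of Lemma 4.2 and Theorem 4.3

The variables $\theta_jW(h^*)$ have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, $h^*$ violates some constraint with probability at most $\sum_j2(j/\tau)^{-9/2}\le\tau$.

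By Lemma C.1 and the bounded differences inequality,
$$\sup_{h\in\mathcal H}|(\mathbb E_n-\mathbb E)[\theta_jW(h)]|\le Cn^{-1/2}+3\sqrt{\log(j/\tau)/n}$$
except with probability $(j/\tau)^{-9/2}$. A union bound gives the first part of (4).

Let $\rho_n$ be the supremum of $\|h-h^*\|_\infty$ over all $h\in\mathcal H$ satisfying that first part with $\tau=1/n$. The ball $\mathcal H$ is compact in the supremum norm, and $|\mathcal Th-\mathcal Th'|\le L\|h-h'\|_\infty$. If $\rho_n\not\to0$, we obtain a limit point $h\ne h^*$ with $\mathbb E[\theta_j\mathcal Th]=0$ for all $j$. Then $\mathcal Th=0$, contrary to Assumption 4.1. This proves the lemma.

Once $\rho_n\le r$, inequality (2) applies throughout $\mathcal S_\tau$. Since $\log(j/\tau)\le C\log(1/\tau)\log(ej)$, (4) gives $|\mathbb E[b\mathcal Th]|\le C\|b\|_*\sqrt{\log(1/\tau)/n}$. The theorem follows from (3). ∎

### B.2 Proof of Theorem 4.5

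Write $f_0$ and $f_1$ for $f$ and $\partial_yf$ evaluated at $y=h^*(S)$, and put $\sigma_\alpha^2=\alpha(1-\alpha)$.

**Step 1: a hard direction.** Fix $0<B<\underline B$. Let $\psi$ be a smooth function of $S$. Let $\chi_1,\dots,\chi_m$ be any finite collection of smooth functions of $S$ that vanish near $a\in\{0,1\}$. Put
$$\mu=\mathbb E\Big[f_0\psi+\tfrac12f_1\sum_i\chi_i^2\ \Big|\ V\Big].$$
The pairs $(\mu,v(\psi))$ form a convex cone, because collections can be rescaled and concatenated.

Suppose that $v(\psi)+B\|\mu\|_2\ge0$ on the whole cone. By Sion's theorem there is a single $b$ with $\|b\|_2\le B$ such that, on the whole cone,
$$v(\psi)\ge\mathbb E[b\mu]=\mathbb E\Big[\psi\,g_b(S,0)+\tfrac12\sum_i\chi_i^2\,\partial_yg_b(S,0)\Big].$$
Taking $\chi_i=0$ and both signs of $\psi$ gives $d\nu_\pi=g_b(\cdot,0)\,dP_S$. Taking $\psi=0$ gives $\partial_yg_b(S,0)\le0$ almost surely, since $P(A\in\{0,1\})=0$. This contradicts $B<\underline B$. After rescaling, we may therefore fix $\psi$ and $(\chi_i)$ with
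$$v(\psi)=-1,\qquad\|\mu\|_2<1/B.$$

**Step 2: realizing the direction in $\mathcal H$.** Fix $t>0$. Let $\delta^2=t/\sqrt n$ and $J=\lfloor\delta^{-2/(p+p')}\rfloor$, so that $\delta J^p\to0$ and $J^{-p'}=o(\delta)$. Define
$$\Xi=\pm\sqrt2\sum_i\chi_i(S)\operatorname{cs}(iJA),\qquad h_n=h^*+\delta\,\Xi+\delta^2\psi,$$
with the sign chosen so that $v(\Xi)\le0$. Then $\|h_n-h^*\|_{C^p}\to0$, so $h_n\in\mathcal H$ for large $n$. Also $v(h_n)\le v(h^*)-t/\sqrt n$.

By Assumption 2.1 and Taylor's formula, uniformly in $V$,
$$\mathcal Th_n=\delta\,\mathbb E[f_0\Xi\mid V]+\delta^2\,\mathbb E[f_0\psi+\tfrac12f_1\Xi^2\mid V]+o(\delta^2).$$
The first conditional expectation is a finite sum of Fourier coefficients, at frequencies at least $J$, of $C^{p'}$ functions supported inside $(0,1)$. By Assumption 4.4 it is $O(J^{-p'})=o(\delta)$.

Next, $\Xi^2-\sum_i\chi_i^2$ is a finite sum of fixed smooth functions multiplied by $\operatorname{cs}(kJA)$ with $k\ge1$. The Riemann–Lebesgue lemma now shows that $\sqrt n\,\mathcal Th_n\to t\mu$ almost surely and boundedly.

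**Step 3: the lower bound.** Fix a small $\omega>0$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-\omega]$ and to zero on $[\omega,\infty)$. Put
$$N=\zeta(Y-h^*(S))-\mathbb E[\zeta(Y-h^*(S))\mid V].$$
Since $f\le L$, both $\mathbb E[N^2\mid V]$ and $\mathbb E[NW(h_n)\mid V]$ equal $\sigma_\alpha^2+O(\omega+\delta)$ uniformly. Define
$$\frac{dP_n}{dP}=1+\ell_n,\qquad\ell_n=-\frac{N\,\mathcal Th_n}{\mathbb E[NW(h_n)\mid V]}.$$
Then $\mathbb E[\ell_n\mid V]=0$, $\|\ell_n\|_\infty=O(n^{-1/2})$ and $\mathbb E_{P_n}[W(h_n)\mid V]=0$. Thus $(P_n,h_n)$ is a model. By dominated convergence, $n\mathbb E\ell_n^2\to s^2$, where $s=t\|\mu\|_2(1+O(\omega))/\sigma_\alpha$.

Expanding the logarithm shows that $\log(dP_n^n/dP^n)$ converges under $P$ to $N(-s^2/2,s^2)$. Take $c_n=v(h^*)-(1-\omega)t/\sqrt n$, which exceeds $v(h_n)$. A safe rule has $\mathbb E_{P_n}\mathsf r_n(c_n)\le\xi$. The Neyman–Pearson lemma and Le Cam's third lemma give
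$$\limsup_n\mathbb E_P\mathsf r_n(c_n)\le\Phi(s-z_{1-\xi}).$$
Letting $\omega\downarrow0$, we obtain
$$\liminf_n\sqrt nR_n\ge t\,\Phi\big(z_{1-\xi}-t/(B\sigma_\alpha)\big).$$
The supremum of the right side over $t$ is $KB$. Now let $B\uparrow\underline B$.

**Step 4: the upper bound.** Let $b$ be one-sided. Let $k_n$ be the conditional $(1-\xi+1/n)$-quantile, given $V_1,\dots,V_n$, of $-n^{-1}\sum_ib(V_i)(I_i-\alpha)$, where the $I_i$ are independent Bernoulli($\alpha$) variables. Adopt $\pi$ when $c\le\widehat v$, where
$$\widehat v=\inf_{h\in\mathcal S_{1/n}}\{v(h)-\mathbb E_n[bW(h)]\}-k_n .$$
In any model $(P',h')$ with $h'\in\mathcal H$, the indicators $\mathbf 1\{Y_i\le h'(S_i)\}$ are independent Bernoulli($\alpha$) given the $V_i$. Also $h'\in\mathcal S_{1/n}$ with probability at least $1-1/n$. Hence $P'(\widehat v>v(h'))\le\xi$, and the rule is safe.

Under $P$, let $\mathcal E$ be the event of Lemma 4.2 and write $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E)$. The quantity $v(h^*)-v(h)+\mathbb E[b\mathcal Th]$ is bounded on $\mathcal H$. By (2), it is nonpositive on $\mathcal S_{1/n}$ when $\mathcal E$ holds and $n$ is large. Therefore
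$$\sqrt n\,(v(h^*)-\widehat v)\le M_n:=\sup_{h\in\mathcal S_{1/n}}\mathbb G_n[bW(h)]+\sqrt n\,k_n+C\sqrt n\,\mathbf 1_{\mathcal E^c}.$$

On $\mathcal E$, every $h\in\mathcal S_{1/n}$ has $\|bW(h)-bW(h^*)\|_2^2\le L\rho_n\|b\|_2^2$. By Lemma C.1, the supremum equals $\mathbb G_n[bW(h^*)]+o_P(1)$. Put $\sigma_b=\sigma_\alpha\|b\|_2$. The conditional Lindeberg theorem gives $\sqrt nk_n\to\sigma_bz_{1-\xi}$ in probability. So $M_n$ converges in law to $N(\sigma_bz_{1-\xi},\sigma_b^2)$.

Moreover, $\mathbb EM_n^2$ is bounded. This follows from Lemma C.1, the Chebyshev bound $nk_n^2\le C\,\mathbb E_nb^2$, and $P(\mathcal E^c)\le2/n$. Thus $tP(M_n>t)\le C/t$, and
$$\limsup_n\sqrt nR_n\le\limsup_n\sup_{t>0}tP(M_n>t)=\sup_{t>0}t\,\Phi(z_{1-\xi}-t/\sigma_b)=K\|b\|_2 .$$

**Step 5: equality of the constants.** Let $b^\circ$ be the bounded function in the hypothesis, and let $b$ be weakly one-sided. Replace $b$ by $b^\circ$ on the event $\{\mathbb E[b^2\mid X]>\|b^\circ\|_\infty^2\}$. Because $X$ is part of both $S$ and $V$, this preserves the constraints in (5), and it does not increase the norm. The bounds on $f_A$ then give $\mathbb E[|b|\mid S]\le L^2\,\mathbb E[|b|\mid X]\le C$.

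For $t\in(0,1)$, the function $b_t=(1-t)b+tb^\circ$ is a change of measure function with $\partial_yg_{b_t}(S,0)\le-t\kappa$. Since $\mathbb E[|b_t|\mid S]$ is bounded and $\partial_yf$ is uniformly continuous, $b_t$ is one-sided. Letting $t\downarrow0$ gives $\overline B\le\underline B$. ∎

### B.3 Proof of Theorem 4.6

**Part (i).** Let $\mathcal K$ be the closure in $L^2(P_V)\times\mathbb R$ of
$$\{(\mathcal Th,\ v(h^*)-v(h)):h\in\mathcal H_r\}.$$
We first show that $\mathcal K$ is convex. Given $h_0,h_1\in\mathcal H_r$ and $t\in(0,1)$, let $h^J$ equal $h_1$ where the fractional part of $Ja$ is below $t$, and $h_0$ elsewhere. For every integrable $\varphi$, Fejér's lemma gives
$$\int\varphi(a)\,\mathbf 1\{\operatorname{frac}(Ja)<t\}\,da\to t\int\varphi(a)\,da.$$
Applying this conditionally on $V$ gives $\mathcal Th^J\to(1-t)\mathcal Th_0+t\mathcal Th_1$ almost surely, and hence in $L^2$. Since $\nu_\pi\ll P_S$, the values converge to the same mixture. So $\mathcal K$ is convex.

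By (1) and a measurable pointwise choice of $\Delta$,
$$\max_{(\mu,x)\in\mathcal K}\{x+\mathbb E[b\mu]\}=G(b).$$
Also, $\inf_b\{\mathbb E[b\mu]+\eta\|b\|_2\}$ is zero if $\|\mu\|_2\le\eta$ and is $-\infty$ otherwise. Sion's theorem yields
$$\Gamma(\eta)=\max\{x:(\mu,x)\in\mathcal K,\ \|\mu\|_2\le\eta\}.$$
It remains to remove the closure. If $(\mu,x)$ is feasible and $0<t<1$, then $(t\mu,tx)\in\mathcal K$, because $(0,0)\in\mathcal K$. This point is a limit of points generated by functions with $\|\mathcal Th\|_2<\eta$. Let $t\uparrow1$.

**Part (ii).** The definition of $\Gamma$ gives $\Gamma(t\eta)\le\max(1,t)\Gamma(\eta)$. The lower bound follows from this, part (i) and Lemma C.2.

For the upper bound, fix $h\in\mathcal H_r$. If $v(h)\ge v(h^*)$, adopting exactly when $c\le v(h^*)$ is safe and has zero regret. Otherwise put $\theta=\mathcal Th$ and $\eta=\|\theta\|_2$. Adopt $\pi$ if $c\le v(h)$, or if
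$$c\le v(h^*)\quad\text{and}\quad\mathbb E_n[\theta W(h)]>\sqrt{\mathbb E_n\theta^2/(\xi n)}.$$
A wrong adoption is possible only in a model with structural function $h$. Chebyshev's inequality, conditionally on the $V_i$, shows that the rule is safe.

Under $P$, the statistic has mean $\eta^2$ and variance at most $\eta^2/n$. It can fail to exceed its threshold only if it is at most $\eta^2/2$ or if $\mathbb E_n\theta^2\ge\xi n\eta^4/4$. These events have total probability at most $8/(\xi n\eta^2)$. Since $v(h^*)-v(h)\le\Gamma(\eta)$ by (1),
$$R_n(\{h^*,h\})\le\Gamma(n^{-1/2})\max(1,\eta\sqrt n)\min\Big(1,\frac8{\xi n\eta^2}\Big)\le\sqrt{8/\xi}\ \Gamma(n^{-1/2}).$$

**Part (iii).** The ratio $\Gamma(\eta)/\eta$ is nonincreasing in $\eta$, so it has a limit $B$ as $\eta\downarrow0$. Clearly $B\le\|b\|_2$ whenever $G(b)=0$. If $B<\infty$, choose $b_k$ with $\|b_k\|_2+kG(b_k)\le B+1/k$. A subsequence converges weakly to some $b$ with $\|b\|_2\le B$. As a supremum of continuous affine functions, $G$ is weakly lower semicontinuous. Hence $G(b)=0$. ∎

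### B.4 Proof of Theorem 4.7

**A change of variables.** Put $T=Z+\gamma z_\alpha+\sigma\varepsilon'\pmod1$ and $\epsilon=\varepsilon-z_\alpha$. Then $A=T+\gamma\epsilon$, and $\epsilon$ is independent of $(T,Z)$.

For $h\in\mathcal H$, the difference $\Delta=h-h^*$ satisfies $|\gamma\Delta'|\le1/2$. So $y\mapsto y-\Delta(t+\gamma y)$ is increasing, and
$$\{Y\le h(A)\}=\{\epsilon\le\widetilde\Delta(T)\},\qquad\widetilde\Delta=\Delta\circ(\mathrm{id}-\gamma\Delta)^{-1}.$$
Define
$$D=\{\Phi(z_\alpha+\widetilde\Delta)-\alpha\}/\phi(z_\alpha).$$
By the inverse function theorem and the chain rule, $\|D\|_{C^p}\le C$ uniformly over $\mathcal H$. Also $\mathcal Th=\phi(z_\alpha)\,\mathbb E[D(T)\mid Z]$. For a constant $\varsigma>0$ depending on $\sigma$, the Fourier coefficients therefore satisfy
$$|\widehat{\mathcal Th}(k)|=\phi(z_\alpha)\,e^{-\varsigma k^2}\,|\widehat D(k)|.\tag{6}$$
In particular, $\mathcal Th=0$ forces $h=h^*$. Assumptions 2.1 and 4.4 hold because the wrapped normal density is smooth and positive.

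Substituting $a=t+\gamma y$ in the region between the graph of $\Delta$ and zero gives
$$v(h)-v(h^*)=\int_{\mathbb T}\int_0^{\widetilde\Delta(t)}\pi(t+\gamma y)\,dy\,dt.$$
For small $D$ we have $\widetilde\Delta=D+z_\alpha D^2/2+(1+2z_\alpha^2)D^3/6+O(D^4)$. Hence
$$v(h)-v(h^*)=\int\pi D+\frac12\int\lambda D^2+O\Big(\int|D|^3\Big).\tag{7}$$
In case (iii), the right side is $\int D+\frac16\int D^3+O(\int D^4)$.

**Coverage.** Gaussian convolution is invertible on trigonometric polynomials. So there is a smooth $b$ with $\mathbb E[b(Z)\varphi(T)]=\int\pi\varphi/\phi(z_\alpha)$ for all bounded $\varphi$. Computing the $b$-weighted joint density of $(A,\epsilon)$ gives
$$g_b(a,y)\,f_A(a)=\pi(a-\gamma y)\,\phi(z_\alpha+y)/\phi(z_\alpha),$$
where $f_A(a)$ is the marginal density of $A$. At $y=0$ the right side has value $\pi(a)$ and slope $-\lambda(a)$. Thus $b$ is a change of measure function, and $\|b\|_*<\infty$.

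If $\min\lambda>0$, Theorems 4.3 and 4.5 apply. Every change of measure function satisfies $1=\mathbb Eg_b(S,0)\le L\|b\|_2$, so $\underline B>0$ and $R_n\asymp n^{-1/2}$.

**Upper bounds.** Work on the event of Lemma 4.2 with $\tau=1/n$, and let $h\in\mathcal S_\tau$. Expanding the smooth function $1/f_Z$ in its Fourier series and using (4) gives
$$|\widehat{\mathcal Th}(k)|\le C\sqrt{\log(n(1+|k|))/n}.$$
Let $J=\lfloor c_1\sqrt{\log n}\rfloor$ with $c_1$ small. By (6), $|\widehat D(k)|\le n^{-1/4}$ for $|k|\le2J$ and large $n$. Approximating $D$ by its de la Vallée Poussin mean gives
$$\|D\|_\infty\le\sum_{|k|\le2J}|\widehat D(k)|+CJ^{-p}\le C(\log n)^{-p/2}.$$
Also $\int\pi D=O(n^{-1/4})$. By (7), $v(h^*)-v(h)$ is at most $C(\log n)^{-p}$, and at most $C(\log n)^{-3p/2}$ in case (iii). The algorithm is safe for $n\ge1/\xi$. It always adopts when $c\le-1$, so the exceptional event adds only $O(1/n)$ to its regret.

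**Lower bounds.** Every $D$ with small $C^p$ norm arises from some $h\in\mathcal H$. Indeed, recover $\widetilde\Delta$ from $D$ and put $\Delta=\widetilde\Delta\circ(\mathrm{id}+\gamma\widetilde\Delta)^{-1}$. Then $\|\Delta\|_{C^p}\le C\|D\|_{C^p}$.

Now take $J=\lceil C\sqrt{\log n}\rceil$ with $C$ large, and $\delta=c_1J^{-p}$ with $c_1$ small. For a fixed real trigonometric polynomial $\chi$, let $D(t)=\delta\chi(t)\operatorname{cs}(Jt)$. By (6), $\|\mathcal Th\|_\infty\le1/n$. For large $n$, (7) gives
$$v(h)-v(h^*)=\frac{\delta^2}4\int\lambda\chi^2+O(\delta^3).$$
In case (ii), choose $\chi$ with $\int\lambda\chi^2<0$. In case (i), choose $\chi=1$.

In case (iii), use $D(t)=\delta\{\operatorname{cs}(Jt)-\operatorname{cs}(2Jt)\}$ instead. Then $\int D=0$ and $\int D^3=-3\delta^3/4$, and again $\|\mathcal Th\|_\infty\le1/n$. Lemma C.2 completes all three cases. ∎

### B.5 Proof of Theorem 4.8

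**The alternative model.** Fix a smooth $\zeta$ with compact support in $(0,1)$, to be chosen below. Let $J=\lceil C\sqrt{\log n}\rceil$ and $\delta=c_1J^{-p}$, and define
$$\Psi_t(u)=u+\delta\,\zeta(u)\operatorname{cs}(t).$$
For large $n$, each $\Psi_t$ is a diffeomorphism of $(0,1)$ with derivative in $[1/2,3/2]$. For a phase $t_0\in\mathbb T$, put
$$q'(s,u)=q(s,\Psi_{Ja+t_0}(u)),\qquad U'=\Psi^{-1}_{JA+t_0}(U).$$
Then $Y=q'(S,U')$. For $k\le\lceil p\rceil$, the $s$-derivatives of $q'-q$ of order $k$ are $O(\delta J^k)$, uniformly in $u$ and $t_0$. By interpolation, its $C^p$ norm is $O(\delta J^p)$. This is at most $\rho$ when $c_1$ is small.

Let $m(u,t\mid V)$ be the conditional density of $(U,\ JA+t_0\bmod1)$. Given $(A_0,U,V)$, the second coordinate is wrapped normal with scale $J\sigma$. Hence $|m-1|\le n^{-2}$ when $C$ is large. The conditional density of $U'$ is
$$m'(u\mid V)=\int_{\mathbb T}m(\Psi_t(u),t\mid V)\,\partial_u\Psi_t(u)\,dt .$$
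Since $\int_{\mathbb T}\partial_u\Psi_t(u)\,dt=1$, we also have $|m'-1|\le n^{-2}$.

Reweight the joint law by $1/m'(U'\mid V)$ and call the result $P'$. Under $P'$, the rank $U'$ is exactly uniform and independent of $V$. So $(P',q')$ is rank invariant, and $\mathrm{TV}(P^n,P'^n)\le1/n$. It remains to choose $\zeta$ and $t_0$.

**Part (i).** Take $\zeta(\alpha)=1$ and write $\bar v(u)=v(q(\cdot,u),\pi)$. The average of the new objective over a uniform phase $t_0$ is
$$\int_{\mathbb T}\bar v(\alpha+\delta\operatorname{cs}(t))\,dt=\bar v(\alpha)+\frac{\delta^2}4\bar v''(\alpha)+O(\delta^3).$$
Some phase gives a value no larger than this average.

**Part (ii).** Let $y=Q_\alpha(\pi)$, and let $\Lambda$ be the law of $F(y\mid S)$ when $S\sim\nu_\pi$. This is a probability measure on $(0,1)$ with mean $\alpha$. Uniformly in $u$ and $t$,
$$\Psi_t^{-1}(u)=u-\delta\zeta(u)\operatorname{cs}(t)+\delta^2\zeta(u)\zeta'(u)\operatorname{cs}(t)^2+O(\delta^3).$$
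The new reward distribution function at $y$ is $\int\Psi^{-1}_{Ja+t_0}(F(y\mid s))\,d\nu_\pi(s)$. Its average over $t_0$ is
$$\alpha+\frac{\delta^2}4\int(\zeta^2)'\,d\Lambda+O(\delta^3).$$

Let $\chi_k$ be smooth cutoffs with values in $[0,1]$ that equal one on $[2/k,1-2/k]$, vanish outside $[1/k,1-1/k]$, and satisfy $|\chi_k'|\le Ck$. Put $\zeta_k(u)=\sqrt{u(1-u)}\,\chi_k(u)$. The functions $(\zeta_k^2)'$ are uniformly bounded and converge pointwise to $1-2u$ on $(0,1)$. Therefore
$$\int(\zeta_k^2)'\,d\Lambda\to1-2\alpha>0.$$

Fix $\zeta=\zeta_k$ with a positive integral. For some phase, the new distribution function at $y$ exceeds $\alpha$ by a fixed positive multiple of $\delta^2$. That function is $2L$-Lipschitz, so its $\alpha$-quantile lies below $y$ by a fixed positive multiple of $\delta^2\asymp(\log n)^{-p}$. ∎

## C Supporting Lemmas

**Lemma C.1 (Empirical Process Bound).** Under Assumptions 2.1 and 4.1, for every $b\in L^2(P_V)$, the class $\{bW(h):h\in\mathcal H\}$ is Donsker, and
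$$\mathbb E\sup_{h\in\mathcal H}|\mathbb G_n[bW(h)]|^2\le C\|b\|_2^2.$$

*Proof.* The Hölder ball has a supremum-norm $t$-net of log-cardinality at most $Ct^{-d/p}$. The functions $bW(h\pm t)$, ordered according to the sign of $b$, form brackets of $L^2$ size at most $\|b\|_2\sqrt{2Lt}$. Since $p>d$, the bracketing entropy integral up to the norm of the envelope $|b|$ is at most $C\|b\|_2$.

A class with finite bracketing integral is Donsker, and its expected supremum is at most a constant times that integral (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). By the Efron–Stein inequality, the supremum has variance at most $2\|b\|_2^2$. ∎

**Lemma C.2 (Near Solutions Are Exact in a Nearby Model).** Let $h\in\mathcal H$ satisfy $\|\mathcal Th\|_2^2\le\alpha(1-\alpha)/(16n)$. Then there is a model $(P',h)$ with $\mathrm{TV}(P^n,P'^n)\le1/4$, and
$$R_n(\mathcal H)\ge\{v(h^*)-v(h)\}/4.$$

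*Proof.* Keep the law of $V$. Given $V$, rescale $P$ on the event $\{Y\le h(S)\}$ and on its complement, so that they receive masses $\alpha$ and $1-\alpha$. If either event has conditional probability zero, use any law supported on it. This defines a model $(P',h)$.

Given $V$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ equals that between Bernoulli laws with parameters $\alpha+\mathcal Th$ and $\alpha$. It is at most their $\chi^2$ divergence, $(\mathcal Th)^2/\{\alpha(1-\alpha)\}$. Hence
$$\mathrm{TV}(P^n,P'^n)^2\le\frac{n\|\mathcal Th\|_2^2}{\alpha(1-\alpha)}\le\frac1{16}.$$
For $c>v(h)$, a safe rule therefore has $\mathbb E_P\mathsf r_n(c)\le\xi+1/4\le3/4$. Let $c\downarrow v(h)$. ∎
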